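# Grokking without periodic features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layer networks that grok modular addition end up with periodic weights, and these weights are usually taken to be the cause of the jump in test accuracy. We prove that the jump can occur without them. We study wide quadratic networks with a large output scale, trained from Gaussian weights by unregularized gradient flow on the MSE loss. We obtain (i) a delayed jump of the test accuracy from exactly 0% to exactly 100%, with explicit grokking time and critical data fraction; (ii) a proof that every Fourier coefficient of every neuron moves by $o(1)$ during the whole of training; (iii) a formula for the test logits, valid for every finite group, whose nonlinear terms come from a projective plane, a torus and a sphere; and (iv) groups on which the same mechanism groks a wrong rule on every test input.

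## 1 Introduction and overview of literature

Grokking is the delayed rise of test accuracy found by Power et al. [2]. Gromov [1] reproduced it in a two-layer network with quadratic activation, MSE loss and no regularization. Three of his observations concern us.

- The trained weights are close to explicit cosines that solve modular addition.
- Test accuracy stays near 0% before it rises.
- The inverse participation ratio (IPR), his measure of periodicity, enters its fast growth only after test accuracy has reached 100% (Fig. 5 of [1]).

He attributes grokking to the learning of the periodic features. The last observation suggests a question: *how much periodicity does grokking need?*

Later work has concentrated on how periodicity arises. It was reverse-engineered in transformers [3] and derived from margin maximization [4]. Its emergence was analyzed in regimes where the neurons decouple [5, 6].

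A second line of work explains grokking as an exit from lazy training [7], the regime in which a large output scale keeps the weights near their initial values [8, 9]. Mohamadi et al. [10] prove square-loss lower bounds for equivariant kernels on modular addition, and generalization bounds for networks of small norm.

Closest to our result are two recent theorems on delayed generalization for modular addition. Kumar and Sankaranarayanan [11] work on a cross-entropy plateau and start from constructed weights. The example in [12] uses weight decay, a structured split and a symmetric initialization. We treat iid Gaussian weights and a random split, at all times, and locate the threshold with its constant.

Our tools have several sources. Expansions around the tangent kernel go back to [13, 14]. Diagram expansions of gradient flow are developed in [15], and a one-mode closure is applied to grokking in [16]. Power counting on edge-coloured graphs is standard in tensor models [17]. Counting group labellings of a surface is classical (Frobenius–Schur, Mednykh; see [18]). The configurations that appear below are the $2\times2$ Latin subsquare and the Thomsen and Reidemeister figures [19]; Gowers and Long [20] study such configurations as surfaces. Liu et al. [21] related generalization to parallelograms in the training set, in a toy model.

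We show that the answer to the question is *none*, and compute what produces the jump instead.

## 2 Set up and overview of results

Let $G$ be a group of order $p$, which need not be prime. The task is to map $(n,m)$ to $nm$; modular addition is the case $G=\mathbb Z_p$. Each cell $(n,m)$ enters the training set $D$ independently with a fixed probability $\alpha\in(0,1)$. The other cells form the test set.

A neuron is a vector $\theta=(u,v,w)\in\mathbb R^{3p}$. With $\langle\cdot\rangle$ denoting the average over $N$ neurons, the network is

$$f(n,m,q)=\gamma\,\langle\Phi_{nmq}(\theta_k)\rangle,\qquad \Phi_{nmq}(\theta)=\tfrac12\,w_q(u_n+v_m)^2 .$$

All weights start as independent standard Gaussians. This is the network of [1] with initial standard deviation $(\gamma p)^{1/3}$.

Let $T(n,m,q)=\mathbf 1[q=nm]$. After a constant rescaling of time, gradient flow on the MSE loss reads

$$\dot\theta_k=\gamma^{-1}\sum_{(n,m)\in D}\sum_q (T-f)(n,m,q)\,\nabla\Phi_{nmq}(\theta_k).\tag{1}$$

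Throughout, $p^A\le N\le p^{A'}$, where $A$ is a sufficiently large absolute constant and $A'\ge A$ is any constant. We fix an arbitrarily small $\varepsilon\in(0,0.01)$. "With high probability" refers to the split and the initialization as $p\to\infty$. We put

$$\eta=p/\gamma^2,\qquad S(t)=(1-e^{-3t})/3 .$$

In our regime $\eta\to0$, and the relative change of the weights is at most about $\sqrt\eta$. The tangent kernel leaves the correct test label behind the best wrong one, but only by $2/(\alpha p)$. A nonlinear correction of order $1/p$ can therefore overturn every prediction. For modular addition the first correction that favours the correct label has order $\eta^2$, so the transition occurs at $\gamma\asymp p^{3/4}$.

## 3 Interpretability: analytic expression for the logits

### 3.1 Modular addition

Apply the unitary Fourier transform separately to $u$, $v$ and $w$. The IPR of a neuron is $\sum|z|^4/(\sum|z|^2)^2$, where $z$ runs over the Fourier coefficients of $u$ and $v$. A generic cosine neuron of [1] has IPR $1/4$.

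**Claim I.** *Let $G=\mathbb Z_p$. Fix $\Gamma>0$ and choose $\gamma$ so that*

$$\Gamma=\frac{11}{810}\,\frac{\alpha^6p^3}{\gamma^4}.$$

*With high probability the following hold for all $t\ge p^{-1/4}$.*

1. *Train accuracy is 100%. The squared error per training example is $e^{-6t}+o(1)$, and it tends to $0$ as $t\to\infty$.*
2. *Test accuracy is 0% if $\Gamma(1-e^{-3t})^5<1-\varepsilon$, and 100% if $\Gamma(1-e^{-3t})^5>1+\varepsilon$.*
3. *Every Fourier coefficient of every neuron is within $O(p^{-1/4+\varepsilon})$ of its initial value. Every neuron has IPR $(1+o(1))/p$.*

The critical data fraction and, for $\Gamma>1$, the grokking time are thus

$$\alpha_c=\Big(\frac{810\,\gamma^4}{11\,p^3}\Big)^{1/6},\qquad t_*=-\tfrac13\log\big(1-\Gamma^{-1/5}\big).$$

Below $\alpha_c$ the network never generalizes. As $\alpha$ decreases to $\alpha_c$, the delay diverges logarithmically, and the train error at the moment of grokking, $(1-\Gamma^{-1/5})^2$, tends to zero. By relabelling, parts 1 and 2 also cover multiplication of nonzero residues modulo a prime.

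### 3.2 General groups and complexity

For independent uniform $x,y\in G$, let

$$P_{\rm sq}(g)=\Pr(x^2=g),\qquad P_{\rm com}(g)=\Pr(xyx^{-1}y^{-1}=g).$$

Denote their maxima over $g$ by $\iota$ and $\kappa$.

**Claim II.** *Fix $C_0$. Let $G$ be any group of order $p$, and suppose that $\gamma\le p^2$ and*

$$\eta\iota+\eta^2\kappa+\eta^3\le C_0/p.\tag{2}$$

*With high probability the following hold uniformly in $t\ge p^{-1/4}$.*

1. *On training cells $f=(1-e^{-3t})T+O(p^{-0.3})$. The squared error per example is $e^{-6t}+o(1)$, and it tends to $0$ as $t\to\infty$.*
2. *On every test cell and for every $q$, with $g=nmq^{-1}$ and $\lambda=\alpha^2\eta S(t)^2$,*

$$f=h_0+\alpha S(t)\Big[6\lambda P_{\rm sq}(g)+\frac{33}{5}\lambda^2P_{\rm com}(g)+\frac{157}{35}\lambda^3\,\mathbf 1[g=1]\Big]+o(1/p),\tag{3}$$

$$h_0(n,m,q)=\frac{\mathbf 1_D(n,n^{-1}q)+\mathbf 1_D(qm^{-1},m)-\alpha}{\alpha p}.$$

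3. *Every neuron satisfies $\|\theta_k(t)-\theta_k(0)\|_2\le p^\varepsilon\sqrt\eta\,\|\theta_k(0)\|_2$. If $G=\mathbb Z_p$, every Fourier coefficient moves by at most $p^\varepsilon\sqrt\eta$.*

The proof occupies Section 4 and the appendices. The term $h_0$ is the kernel prediction. It rewards labels already seen in the same row or column, which the correct label never is. This accounts for the 0% test accuracy.

**Corollary.** *For each family below, with $\Gamma$ fixed, test accuracy is with high probability 0% when $\Gamma(1-e^{-3t})^r<1-\varepsilon$ and 100% when $\Gamma(1-e^{-3t})^r>1+\varepsilon$, for all $t\ge p^{-1/4}$.*

| Group of order $p$ | $r$ | $\Gamma$ | Order of $\sqrt\eta$ |
|---|---|---|---|
| $\mathbb Z_2^d$ (bitwise XOR) | 3 | $\alpha^4p^2/(9\gamma^2)$ | $p^{-1/2}$ |
| dihedral | 3 | $\alpha^4p^2/(18\gamma^2)$ | $p^{-1/2}$ |
| cyclic | 5 | $11\alpha^6p^3/(810\gamma^4)$ | $p^{-1/4}$ |
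| maps $x\mapsto a^2x+b$, $a\neq0$, modulo a prime $\ell\equiv3 \pmod 4$ | 7 | $157\alpha^8p^4/(153090\gamma^6)$ | $p^{-1/6}$ |

*For the dicyclic group, with central involution $z$, take $\Gamma$ as in the dihedral row. Once $\Gamma(1-e^{-3t})^3>1+\varepsilon$, the network outputs $nm$ on every training cell and $nmz$ on every test cell.*

**Proof of the Corollary and of Claim I.** The relevant probabilities are as follows.

- For XOR, $P_{\rm sq}(g)=\mathbf 1[g=1]$.
- For dihedral groups, $P_{\rm sq}(g)=\frac12\mathbf 1[g=1]+O(1/p)$.
- For cyclic groups, $\iota\le2/p$ and $P_{\rm com}(g)=\mathbf 1[g=1]$.
- The last family has odd order and $O(\sqrt p)$ conjugacy classes, so $\iota=1/p$ and $\kappa=O(p^{-1/2})$.

In each case (2) holds, and (3) becomes

$$f=h_0+\frac{2}{\alpha p}\,\Gamma(1-e^{-3t})^r\,\mathbf 1[g=1]+o(1/p).$$

At the correct label of a test cell, both indicators in $h_0$ vanish. At the wrong labels they are independent, so with high probability every cell has a wrong label at which both equal $1$. The margin is therefore $\frac2{\alpha p}(\Gamma(1-e^{-3t})^r-1)+o(1/p)$.

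For dicyclic groups, $P_{\rm sq}(g)=\frac12\mathbf 1[g=z]+O(1/p)$. The same bonus goes to $q=nmz$, and above the threshold it exceeds the whole range of $h_0$.

Finally, Gaussian concentration gives initial IPR $(1+o(1))/p$ for all $N$ neurons. Moving each coefficient by $o(1)$ preserves this. ∎

## 4 Properties of the gradient flow

We prove parts 1 and 2 of Claim II for a reference flow that does not depend on the initialization. Appendix B transfers them to (1) and proves part 3. Write $s=1/\gamma$, and let $|\cdot|$ denote the largest absolute entry. Condition (2) gives $\eta=O(p^{-1/3})$.

By the Hoeffding and matrix Bernstein inequalities, we may assume the following.

- Each row, column and label occurs in $\alpha p+O(p^{0.6})$ training cells.
- The sums $\sum_m\mathbf 1_D(n,m)\mathbf 1_D(qm^{-1},m)$ and $\sum_n\mathbf 1_D(n,m)\mathbf 1_D(n,n^{-1}q)$ all equal $\alpha^2p+O(p^{0.6})$.
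- The matrix $(\mathbf 1_D(n,m)-\alpha)$ has operator norm $O(p^{0.6})$.

### 4.1 Diagrams

Let $R$ be a tensor supported on $D\times G$. For each $q$, let $y=BR$ list its $2p$ row and column sums, and let $\vartheta(q)$ be its total. Write

$$V_R(\theta)=\sum R(n,m,q)\Phi_{nmq}(\theta)=\tfrac16\mathsf R(\theta,\theta,\theta).$$

The symmetric tensor $\mathsf R$ has entry $R(n,m,q)$ at $(u_n,v_m,w_q)$, and the entries of $y$ at $(u_n,u_n,w_q)$ and $(v_m,v_m,w_q)$. Let $\mathsf R(x)$ be the matrix obtained by contracting one index with $x$.

Fix a large absolute constant $J\ge7$, and let $\xi\in\mathbb R^{3p}$ be standard Gaussian. The reference flow is

$$\theta^{(0)}=\xi,\qquad \dot\theta^{(j)}=\frac s2\sum_{i+i'=j-1}\mathsf R(\theta^{(i)})\,\theta^{(i')},\qquad\theta^{(j)}(0)=0\quad(1\le j\le J),\tag{4}$$

$$\bar\theta=\sum_{j\le J}\theta^{(j)},\qquad \bar f=\gamma\,\mathbb E\,\Phi(\bar\theta),\qquad R=T-\bar f\ \text{ on }D .$$

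It is a finite system of differential equations for the coefficients of polynomials in $\xi$.

Iterate (4) and apply Wick's formula. Then $\bar f(n,m,q)$ becomes a linear combination, with bounded coefficients, of boundedly many *diagrams*. A diagram of order $r$ is a connected cubic multigraph with a root and $r$ other vertices.

- The root is one of the monomials $u_nv_mw_q$, $u_n^2w_q$, $v_m^2w_q$, and it fixes the indices on its legs.
- Vertex $i$ carries $\mathsf R(t_i)$.
- Each edge has a colour $u$, $v$ or $w$, and the unfixed indices are summed.
- The resulting value is multiplied by $s^{r-1}$ and integrated over a part of $[0,t]^r$ defined by order relations among the $t_i$.

Only odd $r$ occur. Order $1$ is governed by the tangent kernel

$$\mathbb E\,\nabla\Phi_{nmq}\cdot\nabla\Phi_{n'm'q'}=\delta_{qq'}\big[3\delta_{nn'}\delta_{mm'}+\tfrac32(\delta_{nn'}+\delta_{mm'})+1\big].\tag{5}$$

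On $D$ this is $K=3I+\frac32B^{\top}B+\mathbf 1\mathbf 1^{\top}$, acting separately for each $q$. If $\mathcal N$ collects the orders $r\ge3$, then

$$R(t)=e^{-tK}T-\int_0^te^{-(t-t')K}\dot{\mathcal N}(t')\,dt'.\tag{6}$$

### 4.2 Scaling

Let $a(n,m)=R(n,m,nm)$, let $b$ be the restriction of $R$ to wrong labels, and set

$$\|R\|=|a|+p|b|+p|y|.$$

Split every vertex as $\mathsf R=\mathsf A+\mathsf B$, where $\mathsf A$ contains only the entries $a(n,m)$ at $(u_n,v_m,w_{nm})$ and their symmetric copies. Then $|\mathsf B|\le\|R\|/p$. Both tensors have *line sums* $O(\|R\|)$, a line sum being a sum of absolute values over one index.

**Lemma 1.** *Consider a connected piece of a diagram with $r$ vertices, each with line sums $O(1)$, and $d$ legs of fixed index. Its value is $O(p^{(r-d)/2+1})$. If one vertex has entries $O(1/p)$, the value is $O(p^{(r-d)/2})$.*

**Proof.** Take a spanning tree, rooted at the small vertex if there is one. There are $(3r-d)/2-(r-1)$ internal edges outside it; fix their indices. Remove the leaves one at a time, bounding the sum over each leaf's tree edge by its line sum times the supremum of the rest. The last vertex is bounded by its largest entry. ∎

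Call a diagram *pure* if its root is $u_nv_mw_q$ and all other vertices carry $\mathsf A$. Replace each vertex, including the root, by a triangle $XYZ$ whose sides $X\to Y$, $Y\to Z$, $X\to Z$ have colours $u,v,w$. Gluing along the edges of the diagram gives a closed surface $\Sigma$, orientable exactly when the graph is bipartite. Its corners correspond to two-coloured cycles. If there are $\nu\ge3$ corners, then

$$\chi(\Sigma)=\nu-(r+1)/2.\tag{7}$$

A *labelling* assigns group elements to the edges so that the root reads $(n,m,q)$ and every other vertex reads $(n',m',n'm')$ for some $n',m'$.

**Lemma 2.** *A pure diagram has $p^{(r-1)/2}P_\Sigma(g)$ labellings, where $g=nmq^{-1}$ and $P_\Sigma$ is a probability distribution on $G$. For the sphere, $P_\Sigma(g)=\mathbf 1[g=1]$. For other orientable surfaces it is the convolution of one copy of $P_{\rm com}$ per handle. For non-orientable surfaces it is the convolution of one copy of $P_{\rm sq}$ per crosscap.*

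**Proof.** Remove the interior of the root triangle. Choose a spanning tree of the corners that contains the root sides $XY$ and $YZ$. Its other $\nu-3$ edges can be labelled freely. The completions correspond to homomorphisms from the fundamental group to $G$ that send the boundary loop to $g$.

This group is free of rank $2-\chi$. In a suitable basis the boundary loop is trivial, a product of commutators, or a product of squares, according to the type of $\Sigma$. The count is $p^{\nu-3+2-\chi}P_\Sigma(g)$, and (7) gives the exponent. ∎

### 4.3 Dynamics

The kernel has three time scales. For a small constant $c=c(\alpha)>0$, put

$$\omega(t)=e^{-t}+pe^{-cpt}+p^2e^{-cp^2t}.$$

Then $\int_0^\infty\omega=O(1)$ and $\int_0^t\omega(2t-2t')\omega(t')\,dt'=O(\omega(t))$.

**Lemma 3.** *Let $X_t=e^{-tK}X$, with row and column sums $y_t$ and totals $\vartheta_t$.*

1. *If $X$ is bounded by $1$ on correct labels and by $1/p$ on wrong ones, then $|X_t-e^{-3t}X|+|y_t|+|\vartheta_t|=O(\omega(2t)/p)$.*
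2. *If $X$ depends only on $q$ and $|X|\le1$, then $|X_t|+|y_t|=O(\omega(2t)/p)$ and $|\vartheta_t|=O(\omega(2t))$.*
3. *A function $h(n,m)=h_1(n)+h_2(m)$ satisfies $|h|=O(|Bh|/p)$ on the whole table, where $Bh$ sums over training cells only.*

The proof is in Appendix A. We now control the nonlinear flow. Write $\operatorname{osc}a=\max_D a-\min_D a$.

**Lemma 4.** *There is a constant $M$ such that, for all $t\ge0$,*

$$\|R\|\le M\omega,\qquad|\vartheta|+|a-e^{-3t}|\le p^{-0.3}\omega,\qquad\operatorname{osc}a\le p^{-0.4}\omega.\tag{8}$$

**Proof.** For $M>2$ the inequalities are strict at $t=0$. We assume them up to time $t$ and improve them.

Say that a term has *rate* $Y$ if it vanishes at time $0$ and its time derivative is $O(Y\omega)$. A diagram with value $O(Ys^{1-r}\prod_i\omega(t_i))$ has rate $Y$, because differentiating its integral sets one time equal to $t$. We omit the factors $\omega(t_i)$ below.

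*Classification.* Delete the root. In a component made only of $\mathsf A$-vertices, the number of outgoing legs of each colour has the parity of the number of vertices. Such a component therefore takes either all three legs of a root $u_nv_mw_q$, or exactly the two equal legs of one of the other roots. This leaves three kinds of diagram.

*(a) Pure diagrams.* By Lemma 2, the spherical ones sum to a term $\mathcal N_{\rm sph}$ of rate $\eta$, supported on correct labels. By (7), any other orientable surface needs $r\ge5$. The remaining pure diagrams therefore sum to a term $\mathcal N_{\rm surf}$ of rate $\eta\iota+\eta^2\kappa=O(1/p)$. The constant here is independent of $M$, since $|a|\le2\omega$.

Two $\mathsf A$-vertices joined by two edges, with outer indices $i,i'$, sum to

$$\delta_{ii'}\big[\alpha p\,\bar a(t_1)\bar a(t_2)+O(p^{0.6})\big],\tag{9}$$

where $\bar a$ is the mean of $a$ over $D$. A spherical diagram of order $3$ is $a(n,m)$ times such a pair. Hence $\dot{\mathcal N}_{\rm sph}$, evaluated at correct labels, varies over $D$ by $O((\eta p^{-0.4}+\eta^2)\omega)$.

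*(b) The root has no loop and every component contains a $\mathsf B$-vertex.* Lemma 1 bounds the value by $O(p^{(r-3)/2})$, so the rate is $\eta/p$.

*(c) The two equal legs of the root form a loop or enter one all-$\mathsf A$ component.* Say the root is $u_n^2w_q$. The value factors as $U(n)W(q)$, with $r''$ and $r'$ vertices respectively; a loop means $r''=0$ and $U=1$. The second factor contains a $\mathsf B$-vertex, so Lemma 1 gives

$$s^{r''}U=O(\eta^{r''/2}),\qquad s^{r'-1}W=O(\eta^{(r'-1)/2}).$$

If $r'=1$, then $W=\vartheta(q)$. In all cases, therefore, $s^{r'-1}W=O(p^{-0.3})$.

- If $r''=0$, then $r'\ge3$. The term depends only on $q$ and has rate $\eta$.
- If $r''=2$, then $U$ is the pair (9). Its main part gives a term of rate $\eta$ that depends only on $q$. The remainder has rate $\eta p^{-0.7}$.
- If $r''=4$, join the two legs of $U$. If the resulting graph has a double edge, apply (9) twice and conclude as for $r''=2$. Otherwise it is $K_4$, and Lemma 2 gives $U=O(p^2\iota)$. The rate is then $\eta^2\iota p^{-0.3}$.
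- If $r''\ge6$, the rate is $\eta^3p^{-0.3}$.

Using (2), we have shown that

$$\mathcal N=\mathcal N_{\rm sph}+\mathcal N_{\rm surf}+\mathcal N_{\rm class}(q)+\mathcal N_{\rm err},\quad\text{with rates }\ \eta,\ \ p^{-1},\ \ \eta,\ \ p^{-1.03}.\tag{10}$$

Insert (10) into (6). Apply part 2 of Lemma 3 to $\mathcal N_{\rm class}$, and part 1 to $T$ and the other three terms. This gives

$$\|R\|\le(C_1+o(1))\omega,\qquad|\vartheta|+|a-e^{-3t}|=O(p^{-1/3}\omega),\qquad\operatorname{osc}a=O(p^{-2/3}\omega),$$

where $C_1$ is independent of $M$. Taking $M=C_1+3$ strictly improves (8). Since $R$ is integrable, the coefficients in (4) stay bounded. By continuity the flow exists, and satisfies (8), for all time. ∎

For $t\ge p^{-1/4}$ we have $\omega(t)\le2$. The estimates in part 1 of Claim II follow for $\bar f$.

### 4.4 Test logits

Let $t\ge p^{-1/4}$. By (5) and (10), on the whole table

$$\bar f=3\int_0^tR+h+\mathcal N_{\rm sph}+\mathcal N_{\rm surf}+O(p^{-1.03}).$$

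Here $h$ includes $\mathcal N_{\rm class}$, and for each $q$ it is a function of $n$ plus a function of $m$. The first term vanishes on test cells.

*The additive part.* On $D$ the left side is $T-R$. Apply $B$. Both $y$ and $\int y$ are $O(1/p)$. Along a row or a column, $g$ takes each value once, so by Lemma 2 the pure diagrams contribute $O(\eta)$. Thus $Bh=BT+O(p^{-0.03})$.

The assumptions on $D$ give $Bh_0=BT+O(p^{-0.4})$. Part 3 of Lemma 3 yields $h=h_0+O(p^{-1.03})$.

*The surviving diagrams.* By Lemma 2 and (2), non-orientable diagrams with $r\ge5$ contribute $O(\eta/p)$. So do orientable non-spherical diagrams with $r\ge7$, and spherical ones with $r\ge9$.

By (7), a non-spherical diagram with $r=3$, or a torus with $r=5$, has $\nu=3$ and hence no double edge. These diagrams are $K_4$, a projective plane, and $K_{3,3}$.

A sphere without double edges has $\nu\le3(r+1)/4$, which forces $r\ge7$. If $r=7$, every two-coloured cycle has length four. The three colour involutions then commute, so the graph is the cube.

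All other spheres with $r\le7$ vanish on test cells, by induction on $r$. If a double edge meets the root, the neighbouring vertex carries the test cell itself, where $a=0$. Otherwise, delete the two ends of a double edge and join their outer edges. This turns a labelling by training cells into such a labelling of a smaller sphere.

*Counting.* Each of the three survivors is a single rooted coloured graph. Their labellings use the following cells.

- For $K_4$: $(n,m')$, $(n',m)$, $(n',m')$, with $nm'=n'm$ and $n'm'=q$.
- For $K_{3,3}$: $(n,m')$, $(n',m)$, $(n',m'')$, $(n'',m')$, $(n'',m'')$, with $n'm''=nm'$, $n''m'=n'm$ and $n''m''=q$.
- For the cube: the seven cells other than the root in $\{n,n'\}\times\{m,m'\}$ and $\{nx,n'x\}\times\{x^{-1}m,x^{-1}m'\}$, with $q=nm$.

They are determined by $m'$, by $(n',m')$, and by $(n',m',x)$, respectively. Prescribing a cell, or requiring two cells to coincide, determines one parameter from the others. So each cell lies in $O(p^{(r-3)/2})$ labellings, and $O(p^{(r-3)/2})$ labellings repeat a cell.

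Give each labelling weight $s^{r-1}$. The total weight is $\eta^{(r-1)/2}P_\Sigma(g)=O(1/p)$, and each cell affects weight $O(\eta/p)$. The squared influences therefore sum to $O(\eta/p^2)$. By McDiarmid's inequality and a union bound over $(n,m,q)$, the labellings inside $D$ have weight

$$\alpha^r\eta^{(r-1)/2}P_\Sigma(g)+o(1/p).$$

*Time integrals.* By (8), replacing $a$ with $e^{-3t}\mathbf 1_D$ in these three diagrams costs $O(p^{-1.3})$. Appendix C shows that their coefficients are then $6S^3$, $\frac{33}5S^5$ and $\frac{157}{35}S^7$. This proves (3) for $\bar f$. Together with Appendix B, it proves Claim II. ∎

## 5 Conclusions and discussions

### 5.1 Conclusions

The network of [1] can memorize, wait, and then classify every test input correctly while no neuron develops a preferred frequency. The jump occurs when a count of small closed configurations in the training set overtakes the bias of the kernel. Which configuration does so depends on the squares and commutators of the group. This gives a computable measure of how much nonlinearity a task requires. The dicyclic groups show that the first rule selected can be wrong.

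### 5.2 Discussions

The result concerns accuracy. By (3), the test logits are $O(1/p)$ and the squared test error remains $1+O(1/p)$. Periodic features may still be needed for a small test loss.

Our width is a large polynomial in $p$, and our output scale is much larger than in the experiments of [1]. We do not claim that those experiments follow the same mechanism. The smallest width at which Claim I holds is open.

Condition (2) covers the first transition and any constant factor beyond it. We do not know at which scale the dicyclic network corrects its mistake. It would also be interesting to find the analogue of (3) for tables that are not groups.

## Appendix A. Linear dynamics

We prove Lemma 3 one label $q$ at a time. Let $d=B\mathbf 1$ be the vector of row and column sizes. The matrix $BB^\top$ has diagonal $d$ and off-diagonal blocks $\mathbf 1_D$ and $\mathbf 1_D^\top$. By the assumptions on $D$, its kernel is spanned by $(\mathbf 1,-\mathbf 1)$ and its other eigenvalues are $\Theta(p)$.

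*Part 1.* Initially $|y_0|\le2$ and $|\vartheta_0|\le2p$. The operator $K$ preserves $\ker B$ and $\operatorname{im}B^\top$, and is at least $c_1p$ on the latter. Hence $\|y_t\|_2=O(\sqrt p\,e^{-c_1pt})$.

With $\Lambda=|D|+3$, we have $\dot\vartheta=-\Lambda\vartheta-\frac32d\cdot y$. Therefore

$$|\vartheta_t|=O(pe^{-\Lambda t}+e^{-c_1pt}).$$

Each coordinate of $y$ satisfies

$$\dot y_i=-(3+\tfrac32d_i)y_i+O\big(\sqrt p\,\|y\|_2+p|\vartheta|\big),$$

so $|y_t|=O(e^{-c_2pt})$. Finally, $\dot X=-3X-\frac32B^\top y-\vartheta\mathbf 1$ gives $|X_t-e^{-3t}X|=O(e^{-3t}/p)$. For small $c$, all three bounds are $O(\omega(2t)/p)$.

*Part 2.* We have $K\mathbf 1=\Lambda(\mathbf 1+X')$, where $X'=\frac3{2\Lambda}B^\top d=O(1/p)$. Thus

$$e^{-tK}\mathbf 1=e^{-\Lambda t}\mathbf 1-\int_0^t\Lambda e^{-\Lambda(t-t')}e^{-t'K}X'\,dt'.$$

The first term obeys the claimed bounds directly. Part 1 handles the second.

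*Part 3.* Shift $h_1,h_2$ by opposite constants so that $(h_1,h_2)\perp(\mathbf 1,-\mathbf 1)$. The spectral bound gives $\|(h_1,h_2)\|_2=O(|Bh|/\sqrt p)$. Then $d_n|h_1(n)|\le|Bh|+\sqrt p\,\|h_2\|_2=O(|Bh|)$, and likewise for $h_2$. ∎

## Appendix B. Finite width

Let $\bar\theta_k$ be $\bar\theta$ evaluated at $\xi=\theta_k(0)$. With high probability all initial norms are $\Theta(\sqrt p)$. Put $\zeta=p^{\varepsilon/2}\sqrt\eta\le p^{-0.15}$ and $\delta=p^{-Q}$. Below, "poly" denotes a power of $p$ whose exponent is independent of $Q$, $J$ and $N$. We choose $Q$ large, then $J$, then $A$.

**Individual neurons.** The moment $\mathbb E\operatorname{tr}\mathsf R(\theta^{(j)})^{2\ell}$ is a sum of connected diagrams with $2\ell(j+1)$ vertices and no fixed legs. By Lemmas 1 and 4, the $L^{2\ell}$ norm of $s\|\mathsf R(\theta^{(j)})\|_{\rm op}$ is $O(p^{1/(2\ell)}\eta^{(j+1)/2}\omega(t))$. A maximum over neurons costs a factor $N^{1/(2\ell)}$. For a large fixed $\ell$, the Minkowski and Markov inequalities give, with high probability,

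$$\int_0^\infty\max_k s\,\|\mathsf R(\theta^{(j)}_k)\|_{\rm op}\,dt\le\zeta^{j+1}\qquad(0\le j\le J).\tag{11}$$

Induction in (4), and in its derivative with respect to $\xi$, now gives

$$\|\theta_k^{(j)}\|_2=O(\sqrt p\,\zeta^j),\qquad\|\partial_\xi\theta^{(j)}_k\|_{\rm op}=O(\zeta^j).\tag{12}$$

The defect $\rho_k=\dot{\bar\theta}_k-s\nabla V_R(\bar\theta_k)$ consists of the terms with $i+i'\ge J$ omitted from (4). For large $J$, therefore, $\int_0^\infty\max_k\|\rho_k\|_2\,dt\le\delta$.

If $G=\mathbb Z_p$, let $x$ be one of the three blocks of $\dot\theta^{(j)}$, where $j\ge1$. The matrix $(x_{n+m})$ has operator norm $\sqrt p\,|\hat x|$. Its trace moments obey Lemma 1, because the tensor $\mathbf 1[q=n+m]$ has line sums $1$. The argument for (11) gives $\int_0^\infty\max_k|\hat x|\,dt\le\zeta^j$. So every Fourier coefficient of $\bar\theta_k$ moves by $O(\zeta)$.

**Averages.** Put $Z_{nm}=\frac12(u_n+v_m)^2$. The polynomials $\gamma\Phi(\bar\theta)$ and $Z_{nm}(\bar\theta)Z_{n'm'}(\bar\theta)$ have degree at most $4J+4$ and coefficients at most $p^{O(J)}$, uniformly in time. Apply Chebyshev's inequality to each monomial in $\xi$. If $A$ is large, then with high probability the neuron averages of these polynomials are within $\delta$ of their expectations at all times.

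**Comparison for $t\le p$.** Let $e_k=\theta_k-\bar\theta_k$, $E^2=\langle\|e_k\|_2^2\rangle$, and $\Delta=(f-\bar f)|_D$. Then

$$\dot e_k=\tfrac s2\mathsf R(2\bar\theta_k+e_k)\,e_k-s\nabla V_\Delta(\theta_k)-\rho_k.\tag{13}$$

Work up to the first time at which $\max_k\|e_k\|_2=\sqrt\delta$. By (11), the function $\mu=\max_k\frac s2\|\mathsf R(2\bar\theta_k+e_k)\|_{\rm op}$ has integral at most $1$.

Taylor's formula and the bound on averages give $\gamma\langle e_k\cdot\nabla\Phi(\theta_k)\rangle=\Delta+\Delta'$ on $D$, with $\|\Delta'\|_2\le{\rm poly}\cdot\delta$. Hence

$$\langle e_k\cdot s\nabla V_\Delta(\theta_k)\rangle=s^2\Delta\cdot(\Delta+\Delta')\ge-s^2\|\Delta'\|_2^2/4 .$$

Substituting into (13),

$$\tfrac12\tfrac{d}{dt}E^2\le\mu E^2+E\max_k\|\rho_k\|_2+{\rm poly}\cdot\delta^2 .$$

Gronwall's inequality gives $E\le{\rm poly}\cdot\delta$, and so $|f-\bar f|\le{\rm poly}\cdot\delta$ on the whole table. A second application, to (13) for each $k$, gives $\|e_k\|_2\le{\rm poly}\cdot\delta$. For large $Q$ this is less than $\sqrt\delta$, so the estimates hold on all of $[0,p]$.

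**Convergence for $t\ge p$.** At $t=p$ the training residual is at most ${\rm poly}\cdot\delta$. We show that the Gram matrix of the features $Z_{nm}$, $(n,m)\in D$, is then bounded below.

The Hermite expansion gives $\mathbb E\|\nabla P\|_2^2\le(\deg P)\,\mathbb EP^2$ for every polynomial $P$ in $\xi$. By (12), $\partial_\xi\bar\theta=I+o(1)$ in operator norm on an event of probability $1-o(1)$. Thus $\mathbb E(x\cdot\bar\theta)^2\ge c_3\|x\|_2^2$ for every vector $x$.

For a unit vector $\beta\in\mathbb R^D$, write $Z=\sum\beta_{nm}Z_{nm}=\frac12\theta^\top H\theta$ with $H$ symmetric. Since $\|H\|_F\ge1$, we have $\mathbb E\|H\bar\theta\|_2^2\ge c_3$. By Gaussian hypercontractivity, the exceptional event carries an $o(1)$ fraction of this expectation. As $\nabla_\xi Z(\bar\theta)=(\partial_\xi\bar\theta)^\top H\bar\theta$, the Hermite inequality gives $\mathbb EZ(\bar\theta)^2\ge c_4$.

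By the two preceding steps, the Gram matrix of the actual neurons is at least $c_4/2$ at time $p$. It stays above $c_4/4$ as long as each neuron moves by less than $\sqrt\delta$. This matrix is the readout layer's contribution to the tangent kernel, so the residual decays exponentially during that period. Each neuron therefore moves by at most ${\rm poly}\cdot\delta<\sqrt\delta$, and the period never ends.

The training loss thus tends to zero, and the weights and logits change by at most ${\rm poly}\cdot\delta$ after time $p$. All three parts of Claim II follow for the flow (1). ∎

## Appendix C. The three coefficients

If every vertex has the same time profile $\dot S(t)R_0$, then (4) is the Taylor expansion of an autonomous flow at time $sS$. For $r\le J$, the order-$r$ term of $\bar f$ is

$$s^{r-1}\frac{S^r}{r!}\,\mathbb E\,L^r\Phi,\qquad L=\nabla V_{R_0}\cdot\nabla .$$

Each application of $L$ attaches a new vertex by one edge to an earlier vertex, and Wick's formula supplies the other edges. A connected properly edge-coloured graph has no nontrivial colour-preserving automorphism fixing the root. The multiplicity of a pure diagram is therefore the sum, over orderings of its non-root vertices, of the product of the numbers of edges from each vertex to earlier ones.

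If $U$ is the set of vertices still to be placed, this sum obeys

$$F(\varnothing)=1,\qquad F(U)=\sum_{i\in U}(3-\deg_Ui)\,F(U\setminus\{i\}).$$

It depends only on the graph induced on $U$.

| Vertices | Values of $F$ |
|---|---|
| 1 | point: 3 |
| 2 | edge: 12; two isolated points: 18 |
| 3 | triangle: 36; path: 66; edge and point: 108 |
| 4 | cycle: 264; star: 396; path: 480 |

For $K_4$, removing the root leaves a triangle, so the multiplicity is $36$.

For $K_{3,3}$, each of the three possible first steps leaves a 4-cycle, giving $3\cdot264=792$.

For the cube, the first two steps can be taken in $3\cdot4$ ways. The third leaves a 4-cycle, a star or a path, with total weights $2$, $1$ and $2$. The multiplicity is $12\,(2\cdot264+396+2\cdot480)=22608$.

Dividing by $3!$, $5!$ and $7!$ gives $6$, $33/5$ and $157/35$. ∎
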